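# Exact Average Consensus after Mobile Faults with Finite Memory: A Treewidth Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detection and compensation algorithms restore the exact average after misbehavior, but they keep their records at nodes that never fail. We ask when the average can still be restored if every node may fail. At most $f$ distinct nodes are corrupted in any $w$ consecutive steps, a corruption rewrites the entire memory of a node, and only the first $\tau$ steps are guaranteed to be fault-free. All $N$ nodes must reach the exact average once the faults cease. The network is synchronous, connected, undirected and known, its links, programs and clock are reliable, and the initial states are quantized.

We show that, for finite memory, the answer is governed by a rooted treewidth $t_\tau$. It equals the minimum degree when $\tau=1$, and the treewidth $\mathrm{tw}$ when $\tau$ is at least the diameter. No deterministic algorithm with finite memory, however large, tolerates $f>t_\tau$. Conversely, we give one that tolerates $f\le t_\tau/4$ if $w\ge 2N$ or $\tau=1$. A second algorithm has polynomial memory and tolerates $f\le t_\tau/47$ if $w\ge72N^3$. When $\tau$ is at least the diameter and $w\ge2N$, the optimal tolerance lies between $\lfloor \mathrm{tw}/2\rfloor$ and $\mathrm{tw}$, and neither constant can be improved.

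## 1. INTRODUCTION

Average consensus is a basic tool of distributed estimation and control. Its target is fixed by the initial states, so an error that changes their sum persists unless it is undone. Related work on misbehaving nodes falls into two categories.

The first category assumes a fixed set of misbehaving nodes. Mean-subsequence-reduced (MSR) algorithms reach a value within the range of the normal states [2], and observers identify $f$ attackers on $(2f+1)$-connected graphs [3, 4]. Zheng *et al.* [1] use two-hop information to measure the errors of a node and let its neighbors cancel them. Their D-DCC algorithm restores the exact average and keeps temporarily faulty nodes in the network, provided that no two misbehaving nodes are adjacent. Later algorithms use trust evaluations [5], or cover directed graphs and adjacent attackers [6]. These compensation schemes all rely on records held by nodes that are never corrupted.

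The second category lets the faults move [7, 8]. Dowden [9] obtains agreement on general graphs under connectivity and degree conditions. Wang *et al.* [10] adapt MSR algorithms to mobile malicious nodes, but do not preserve the average. Graph searching describes secrecy against mobile eavesdroppers [11], and moving cuts along a path decomposition have been used against quantum memories [12].

In a network that runs for long enough, any node may fail, including the nodes that hold the compensation records. The goal of [1], to undo temporary faults exactly without discarding any node, therefore raises a basic question. *Which networks can compensate faults when no record is safe?* We answer it up to a constant factor, in the model of Section 2. The contributions are as follows.

- We prove that no deterministic finite-memory algorithm tolerates more than $t_\tau$ faults, however slowly they move (Theorem 3). For randomized time-invariant rules, even average consensus in expectation is then impossible (Corollary 1). We know of no earlier result that bounds such fault tolerance by treewidth.
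- We design a finite-memory algorithm that tolerates $\lfloor t_\tau/4\rfloor$ faults if $w\ge2N$ or $\tau=1$ (Theorem 1). In particular, with one reliable initial exchange as in [1], every connected graph of minimum degree at least $4f$ recovers from $f$ new faults per step, continued for any finite time.
- We design a polynomial-memory algorithm that is optimal within a constant factor, up to rounding, on every graph if $w\ge72N^3$ (Theorem 2).
- For $\tau$ at least the diameter and $w\ge2N$, we obtain the sharp constants $1/2$ and $1$. In this regime an $m\times m$ grid tolerates exactly $\lfloor m/2\rfloor$ faults. Trees tolerate at most one fault with finite memory, while suitable trees tolerate arbitrarily many with unbounded memory.

Section 2 formulates the problem, and Section 3 presents the algorithms. Section 4 analyzes them and proves the impossibility result. Section 5 treats sharpness and examples, and Section 6 concludes.

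*Notation:* $G[U]$ is the subgraph induced by $U$. For a vector $v$, we write $v_S$ for its restriction to $S$ and $v(S)=\sum_{i\in S}v_i$. Time intervals contain integers only, and $\operatorname{sgn}0=0$.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Network Model

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes, minimum degree $d_{\min}$ and diameter $\operatorname{diam}G$. The neighbor set of node $i$ is $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$.

A *tree decomposition* is a tree of node sets, called bags. Each edge lies in a bag, and the bags containing a given node form a nonempty subtree. The *treewidth* $\mathrm{tw}$ is the least possible size of a largest bag, minus one, with $\mathrm{tw}(\emptyset)=-1$. The *pathwidth* $\mathrm{pw}$ is obtained by requiring the tree to be a path.

A *bramble* is a family of connected node sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set meeting all its members. We use two classical results about a graph $H$.

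**Fact 1** ([13]). *$H$ has a bramble of order $\mathrm{tw}(H)+1$.*

**Fact 2** ([14, 15]). *Let $\mathrm{pw}(H)\ge r$, and let $Y_0,\dots,Y_n$, $n\ge1$, satisfy $|Y_e\cup Y_{e+1}|\le r$. Then there are components $C_e$ of $H-Y_e$ with $C_e\cap C_{e+1}\ne\emptyset$ for all $e<n$.*

Fact 2 says that $r$ searchers who occupy $Y_0,Y_0\cup Y_1,Y_1,\dots$ in turn cannot capture an invisible fugitive.

### 2.2 Consensus Algorithms and Misbehavior Model

The initial states $x_i(0)$ lie in a finite set $\mathcal X\subset\mathbb R$ with $|\mathcal X|\ge2$. Node $i$ has a memory $z_i(k)\in Z_i$, where $z_i(0)$ is a function of $x_i(0)$.

At time $k$, the nodes of a set $F(k)$ are corrupted. We put $\tilde z_i(k)=z_i(k)$ for $i\notin F(k)$, while $\tilde z_i(k)\in Z_i$ is arbitrary for $i\in F(k)$. Each node then broadcasts $\tilde z_i(k)$ and updates

$$z_i(k+1)=g_i\big(k,(\tilde z_j(k))_{j\in\bar{\mathcal N}_i}\big),\qquad x_i(k+1)=o_i\big(k,z_i(k+1)\big).\tag{1}$$

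The maps $g_i,o_i$ are arbitrary. Algorithms that send only a function of their memory are special cases. An algorithm has *finite memory* if all the sets $Z_i$ are finite. A node is not told that it has been corrupted.

**Assumption 1.** At most $f$ distinct nodes are corrupted in any $w\ge1$ consecutive steps.

**Assumption 2.** $F(k)=\emptyset$ for $k<\tau$, where $\tau\ge1$.

**Assumption 3.** Links are reliable. The maps in (1) and the clock $k$ cannot be corrupted, and the maps may depend on $G,f,w,\tau$.

A schedule $F$ satisfying Assumptions 1 and 2 is *admissible*. Corrupted nodes may be adjacent and may collude. For $w=1$ they may change completely at each step. The case $\tau=1$ corresponds to the initial exchange of true states in [1].

### 2.3 Problem of Interest

An algorithm *tolerates $f$ faults* if

$$\lim_{k\to\infty}x_i(k)=\frac1N\sum_{s\in V}x_s(0),\qquad i\in V,\tag{2}$$

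for all initial states, all admissible schedules with finitely many faults, and all corrupted values. No bound on the duration of the faults is known. Let $f^*=f^*(G,\tau,w)$ be the largest $f$ tolerated by a finite-memory algorithm of the form (1).

Let $I_s$ be the set of nodes within distance $\tau$ of $s$. These are the nodes that can learn $x_s(0)$ before the faults begin. For $X\subseteq V$, let $U_s(X)$ be the set of nodes reachable from $I_s\setminus X$ in $G-X$. We define the *rooted treewidth*

$$t_\tau=\min_{s\in V}\ \min_{X\subseteq V}\Big(|X|+\mathrm{tw}\big(G[U_s(X)]\big)\Big).\tag{3}$$

**Lemma 1.** *We have $t_1=d_{\min}$ and $\min_s\mathrm{tw}(G[I_s])\le t_\tau\le\mathrm{tw}(G)$. In particular, $t_\tau=\mathrm{tw}(G)$ if $\tau\ge\operatorname{diam}G$.*

*Proof.* Taking $X=\emptyset$ gives the upper bound. The lower bound holds because $I_s\setminus X\subseteq U_s(X)$ and deleting a node lowers treewidth by at most one.

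Let $\tau=1$. Taking $X=\bar{\mathcal N}_s$ gives $t_1\le d_{\min}$. If $U_s(X)$ is empty, then $|X|\ge d_{\min}+1$. Otherwise $G[U_s(X)]$ has minimum degree, and hence treewidth, at least $d_{\min}-|X|$. ∎

## 3. DETECTION AND COMPENSATION DESIGN

### 3.1 Hypothesis-Based Detection and the HDR Algorithm

In the hypothesis-based detection and recovery (HDR) algorithm, a node records which initial values are consistent with each possible fault history. To keep the memory finite, it retains only the beginning and the end of the history. Let

$$J(k)=\{l\in[0,k):\ l<\tau+N\ \text{ or }\ l\ge k-2N\}.$$

A *hypothesis* at time $k$ is the restriction to $J(k)$ of an admissible schedule. The set $\mathcal H(k)$ of hypotheses has at most $2^{3N^2}$ elements. For $h\in\mathcal H(k+1)$ and $h'\in\mathcal H(k)$, write $h'\prec h$ if they agree on $J(k+1)\setminus\{k\}$, which is a subset of $J(k)$.

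**Algorithm 1 (HDR).** Node $i$ stores a set $y_i^s[h](k)\subseteq\mathcal X$ for every $s\in V$ and $h\in\mathcal H(k)$.

1. At time $0$, the set is $\{x_i(0)\}$ if $s=i$, and $\mathcal X$ otherwise.
2. From the received sets, compute
$$y_i^s[h](k+1)=\bigcap_{j\in\bar{\mathcal N}_i\setminus h(k)}\ \bigcup_{h'\prec h}\tilde y_j^s[h'](k),\tag{4}$$
where an empty intersection is $\mathcal X$.
3. Let $O_i^s(k)$ be the union of $y_i^s[h](k)$ over the hypotheses with no fault in $[k-N,k)$. If every $O_i^s(k)$ is a singleton, output the average of these $N$ values. Otherwise output $0$.

### 3.2 Capacity-Based Compensation and the CDR Algorithm

The tables of HDR are exponentially large. The capacity-based detection and recovery (CDR) algorithm instead stores each bit at several groups of nodes and repairs the groups continually. Throughout its design and analysis, $f\ge1$ and $t_\tau\ge47f$.

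A set $T$ is *well-linked* if any two disjoint subsets of equal size $r$ are joined by $r$ node-disjoint paths in $G$. A *deposit* for $s$ consists of a well-linked set $T$ of $40f$ *terminals* and one path from $I_s$ to each terminal. These paths may overlap. The *load* of a node is the fraction of the paths that contain it.

**Lemma 2.** *For each $s$ there is a distribution $\mu_s$ on at most $N+1$ deposits under which every node has expected load at most $1/(7f)$.*

*Proof.* We first recall why any $U$ with $\mathrm{tw}(G[U])\ge40f$ contains a well-linked set of size $40f$ (see [16]). Take a bramble of $G[U]$ as in Fact 1, and a smallest set $T\subseteq U$ meeting all its members. If $T$ is not well-linked, Menger's theorem gives two subsets of $T$ of some size $r$ that are separated by a set $C$ with $|C|<r$.

The members that avoid $C$ lie in one component of $G-C$. This component misses one of the two subsets, say $T'$. Then $(T\setminus T')\cup C$ meets all members, contradicting minimality. So $T$ is well-linked, and so are its subsets.

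Now let $\ell$ be a probability vector on $V$. Let $d(v)$ be the least total $\ell$-weight of the nodes of a path from $I_s$ to $v$, and put

$$X_r=\{v:\ d(v)-\ell_v\le r<d(v)\}.$$

Since $\int_0^\infty|X_r|\,dr\le1$, some $r\in[0,1/(7f)]$ has $|X_r|\le7f$. Induction along paths from $I_s$ shows that $d(v)\le r$ on $U_s(X_r)$. By (3), this set induces treewidth at least $40f$. Choose the terminals in it, with lightest paths from $I_s$. The $\ell$-average of the loads is then at most $1/(7f)$.

As $\ell$ was arbitrary, the minimax theorem gives $\mu_s$. Carathéodory's theorem reduces its support to $N+1$ deposits. ∎

Fix a deposit and one bit of the binary code of $x_s(0)$. Each terminal $i$ holds a copy $b_i$ of this bit. Every node broadcasts an information set $(u_i,(a_{ij})_{j\in\mathcal N_i})$, where $u_i$ is an estimate and $a_{ij}$ is the weight that it offers to neighbor $j$.

*Detection strategy.* Every receiver, including the sender, checks that

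$$u_i\in[0,1],\qquad a_{ij}\ge0,\qquad \textstyle\sum_j a_{ij}\le4.\tag{5}$$

An information set that fails the check is replaced by zero. Edge $ij$ receives the weight $\min(a_{ij},a_{ji})$. Since all neighbors hear the same offers, the total weight at a corrupted node is at most $4$, whatever its degree.

*Compensation scheme.* Let $\eta=1/(4N^2)$ and $L=72N^3$. Node $i$ simultaneously computes

$$\begin{aligned}u_i&\leftarrow u_i-\eta\Big[(1-2b_i)\mathbf 1_{i\in T}+\sum_{j\in\mathcal N_i}\min(a_{ij},a_{ji})\operatorname{sgn}(u_i-u_j)\Big],\\ a_{ij}&\leftarrow a_{ij}+\eta\,\frac{1+\operatorname{sgn}(a_{ji}-a_{ij})}2\,|u_i-u_j|.\end{aligned}\tag{6}$$

It projects the result onto the convex set (5) and rounds every entry down to a multiple of $\eta^2$. Total variation penalties were used for robust consensus in [17]. Here the edge weights are adapted as well.

**Algorithm 2 (CDR).** Run steps 1–4 in parallel for every source $s$, every bit, and every deposit in the support of $\mu_s$.

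1. During the first $\tau$ steps, flood the bit to $I_s$.
2. During the next $N$ steps, forward it along the paths of the deposit. Terminal $i$ stores the result as $b_i$.
3. Repeat epochs of $L$ steps of (5)–(6). The last update before each epoch resets $u_i$, all $a_{ij}$ and a running sum to zero. At the end of the epoch, terminal $i$ sets $b_i=1$ if the mean $\bar u_i$ of its $L$ broadcast estimates is at least $1/2$, and $b_i=0$ otherwise.
4. At every step, copy the bit of one fixed terminal one hop further down a fixed spanning tree rooted at that terminal.

Each node decides every bit by a $\mu_s$-weighted majority of the copies from step 4. It outputs the average of the decoded values, or $0$ if some code is invalid.

## 4. PERFORMANCE ANALYSIS

### 4.1 Analysis of HDR

**Theorem 1.** *Under Assumptions 1–3, HDR tolerates $f$ faults in each of the following cases:*

*(a) $\tau=1$ and $d_{\min}\ge4f$, with $w$ arbitrary;*

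*(b) $w\ge2N$ and $t_\tau\ge4f$;*

*(c) $w\ge2N$, $\tau\ge\operatorname{diam}G$ and $\mathrm{tw}(G)\ge2f$.*

*Moreover, all outputs equal the exact average at every time $k^*\ge\tau+2N$ that follows $N$ fault-free steps.*

*Proof.* Fix $s$. By induction on (4), $x_s(0)\in y_i^s[h](k)$ for every $i$ when $h$ is the restriction of the true schedule. Hence $x_s(0)\in O_i^s(k^*)$. It remains to show that every $b\in O_i^s(k^*)$ equals $x_s(0)$.

We trace $b$ backward in time. By (4), if $b\in y_i^s[h](k+1)$ and

$$j\in\bar{\mathcal N}_i\setminus\big(F(k)\cup h(k)\big),$$

then $b\in y_j^s[h'](k)$ for some $h'\prec h$. We call this a *backward step* to $j$. We choose $j$, but have no control over $h'$.

If the resulting walk reaches $I_s$ at time $\tau$, it can continue to $s$ at time $0$, which gives $b=x_s(0)$. Its first $N$ steps are unrestricted, so it can be at any chosen node at time $k^*-N$.

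The entries $h(l)$ for $l\in[\tau,\tau+N)$ do not change along the walk. For these times put $Y(l)=F(l)\cup h(l)$, and define

$$D(\tau)=I_s,\qquad D(l+1)=\bigcup_{j\in D(l)\setminus Y(l)}\bar{\mathcal N}_j.$$

A walk that is in $D(l)$ at a time $l\in[\tau,\tau+N]$ can continue to $I_s$ at time $\tau$.

**Case (a).** Each $D(l)$ contains a closed neighborhood, so $D(l)\setminus Y(l)\neq\emptyset$. The sizes $|D(l)|$ cannot increase $N$ times in a row. Choose $l<\tau+N$ with $|D(l+1)|\le|D(l)|$, and let $U=D(l)\setminus Y(l)$.

At most $2f$ nodes outside $U$ have a neighbor in $U$, so $G[U]$ has minimum degree at least $2f$. A backward step within $U$ is therefore always available. The walk enters $U$ and stays there until time $l$, when it is in $D(l)$.

**Case (b).** Let $X=\bigcup_lY(l)$ and $U=U_s(X)$. Then $|X|\le2f$, so $\mathrm{tw}(G[U])\ge2f$. Also $U\subseteq D(\tau+N)$, because paths in $U$ have fewer than $N$ edges. It suffices to keep the walk in $U$ until time $\tau+N$.

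Take a bramble of order at least $2f+1$ in $G[U]$. For $|Y|\le2f$, the members avoiding $Y$ exist and lie in one component $\beta(Y)$ of $G[U]-Y$. If $Y\subseteq Y'$ and $|Y'|\le 2f$, then $\beta(Y')\subseteq\beta(Y)$.

Divide time into blocks $\Lambda_e=[k^*-(e+1)N,\,k^*-eN)$, regarding negative times as fault-free. At time $k^*-eN$, the current hypothesis specifies the faults in both $\Lambda_e$ and $\Lambda_{e+1}$. These entries stay unchanged until the walk has passed them. Let $Y_e$ be the set of nodes that are truly or hypothetically corrupted in $\Lambda_e$. Thus $Y_e$ and $Y_{e+1}$ are known when the walk enters $\Lambda_e$, and $|Y_e\cup Y_{e+1}|\le2f$ because $w\ge2N$.

During $\Lambda_0$ the walk moves to $\beta(Y_1)$. During $\Lambda_e$, $e\ge1$, it moves inside $\beta(Y_e)$ to a node of

$$\beta(Y_e\cup Y_{e+1})\subseteq\beta(Y_e)\cap\beta(Y_{e+1})$$

and waits there. All these steps are allowed, and the walk stays in $U$.

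**Case (c).** Use the walk of case (b) with $U=V$, and continue it until time $\tau$. It is then in $I_s=V$. ∎

**Remark 1.** The proof uses no message sent by a corrupted node. Theorem 1 therefore also holds if corrupted nodes send different messages to different neighbors.

### 4.2 Analysis of CDR

We first show that errors do not accumulate from one epoch to the next.

**Lemma 3.** *Suppose that at most $13f$ terminals differ from a bit $b$ at the start of an epoch, and that $\varphi\le f$ nodes are corrupted during it. Then at most $13\varphi$ terminals differ from $b$ at its end.*

*Proof.* Call a node *sound* if it is not corrupted during the epoch. Let $T'$ be the set of sound terminals, and let $W\subseteq T'$ consist of those with $b_i\ne b$. For each step $k$, consider the following function of the variables of the sound nodes:

$$\Phi_k(u,a)=\sum_{i\in T'}|u_i-b_i|+\sum_{ij}\min(a_{ij},a_{ji})\,|u_i-u_j|.$$

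The second sum runs over edges with at least one sound end. The variables of the other nodes are fixed at their checked broadcasts of step $k$.

The function $\Phi_k$ is convex in $u$ and concave in $a$. With $p=(u,a)$, the update (6) has the form $p_k-\eta\gamma_k$, where $\gamma_k$ consists of a subgradient in $u$ and the negative of a supergradient in $a$. By (5), $\|\gamma_k\|^2\le25N+N^2$.

For each sound node let $v_i=|\bar u_i-b|$. Since $|T'|\ge39f$, we can choose disjoint sets $T^+,T^-\subseteq T'$ of size $13f$ with the largest and the smallest values $v_i$, respectively. Join them by $13f$ disjoint paths. At most $\varphi$ of these paths contain a node that is not sound.

Put $a^*_{ij}=a^*_{ji}=2$ on the edges of the remaining paths, and $a^*=0$ elsewhere. The point $p^*=(b\mathbf 1,a^*)$ satisfies (5), with $\|p^*\|^2\le9N$ and $\|p^*\|_1\le5N$.

We apply the standard regret estimate [18]. Projection does not increase the distance to $p^*$. Rounding a coordinate $q$ down by $\epsilon\le\min(q,\eta^2)$ increases $(q-q^*)^2$ by at most $2\epsilon q^*$. Hence

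$$\|p_{k+1}-p^*\|^2\le\|p_k-p^*\|^2-2\eta\langle\gamma_k,p_k-p^*\rangle+\eta^2(N^2+35N).$$

Convexity and concavity give $\Phi_k(u_k,a^*)-\Phi_k(b\mathbf 1,a_k)\le\langle\gamma_k,p_k-p^*\rangle$. The epoch starts at $p=0$, and $N\ge40$. Summing over the epoch yields

$$\frac1L\sum_k\big[\Phi_k(u_k,a^*)-\Phi_k(b\mathbf 1,a_k)\big]\le\frac{9N}{2\eta L}+\frac\eta2(N^2+35N)<\frac12.\tag{7}$$

In $\Phi_k(b\mathbf 1,a_k)$, edges between sound nodes contribute nothing. By (5), the other edges have total weight at most $4\varphi$. Therefore $\Phi_k(b\mathbf 1,a_k)\le|W|+4\varphi$.

For the other term, Jensen's inequality and the triangle inequality along the paths give

$$\frac1L\sum_k\Phi_k(u_k,a^*)\ge|W|+v(T')-2v(W)+2\big(v(T^+)-v(T^-)-\varphi\big).$$

We have $v(W)\le v(T^+)$ and $v(T')\ge v(T^+)+2v(T^-)$. The right side is thus at least $|W|+v(T^+)-2\varphi$, and (7) gives $v(T^+)<6\varphi+\frac12$.

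Since $|T^+|\ge12\varphi+1$, at most $12\varphi$ sound terminals have $v_i\ge1/2$. All other sound terminals end with the bit $b$, and at most $\varphi$ terminals are not sound. ∎

**Theorem 2.** *Under Assumptions 1–3, if $f\ge1$, $t_\tau\ge47f$ and $w\ge72N^3$, then CDR tolerates $f$ faults. Each node uses $O(N^3\log N\log|\mathcal X|)$ bits. All outputs are exact after any $2L+N$ consecutive fault-free steps following time $\tau+N$.*

*Proof.* At most $f$ nodes are corrupted during step 2. By Lemma 2, the expected fraction of paths that meet them is at most $1/7$. By Markov's inequality, the deposits with more than $13f$ wrong terminals have total weight at most $40/91<1/2$.

By Lemma 3, every other deposit has at most $13f$ wrong terminals at the start of each epoch, and none after a fault-free epoch. Any $2L$ fault-free steps contain such an epoch. After $N$ further steps, every node has the correct bit from these deposits, which form a weighted majority.

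There are $O(N^2\log|\mathcal X|)$ parallel instances, and each needs $O(N\log N)$ bits per node. ∎

**Remark 2.** The distributions $\mu_s$ are chosen offline. We make no claim about the cost of finding them.

### 4.3 Analysis of Arbitrary Finite-Memory Algorithms

An attacker who erases one branch of a tree decomposition cannot guard it while erasing the next, so information flows back into it. The next lemma shows that finite memory allows this inflow to be undone afterwards from a single bag.

**Lemma 4.** *Consider a system (1) with finite memory on a graph $H$ with $\mathrm{tw}(H)<r$. There is a fault-free trajectory $\zeta(k)$, defined for all large $k$, with the following property. From any memory vector at any time, some finite attack makes $z(k)=\zeta(k)$ for all large $k$, while corrupting at most $r$ distinct nodes in any $w$ consecutive steps.*

*Proof.* A *shadow* of a node set $S$ is a fault-free copy of $S$ that runs alongside an execution. It hears the actual broadcasts of the nodes outside $S$, and nobody outside the copy hears it. Once $S$ agrees with its shadow, they continue to agree as long as $S$ is not corrupted.

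Write $Z_S=\prod_{i\in S}Z_i$. A *closed family* on $S$ is a sequence of nonempty sets $\mathcal K(k)\subseteq Z_S$, defined for all large $k$, such that a fault-free step maps $\mathcal K(k)$ into $\mathcal K(k+1)$ whatever the nodes outside $S$ broadcast.

Root a tree decomposition whose bags have at most $r$ nodes. For a bag $B$, let $A$ be its intersection with its parent, with $A=\emptyset$ at the root. Let $V_B$ be the union of the bags in its subtree, and let $S_B=V_B\setminus A$. All outside neighbors of $S_B$ lie in $A$. We prove the following claim by induction from the leaves.

> **Claim.** There is a closed family $\mathcal K_B$ on $S_B$ with this property. For any memory vector at time $k$ and any $\zeta\in\mathcal K_B(k)$, some attack inside $V_B$ makes $S_B$ agree with the shadow started from $\zeta$ at time $k$. The attack has finitely many stages. Each stage corrupts nodes of one bag only and is followed by $w$ fault-free steps.

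**Step 1: reachable sets.** The set $R=V_B\setminus B$ is the disjoint union of the sets $S_C$ over the children $C$ of $B$. No edge joins two of these sets, and all outside neighbors of $R$ lie in $B$. Hence $\mathcal P(k)=\prod_C\mathcal K_C(k)$ is a closed family on $R$. At a leaf, $R$ is empty and $\mathcal P(k)$ is a single point.

Each state $\xi\in\mathcal P(k)$ is understood to carry its time $k$. Let $\alpha$ be a finite word of broadcasts of $A$; if $A=\emptyset$, it specifies only a length. Let $\xi\cdot\alpha$ be the set of states that a fault-free $R$ can reach from $\xi$ when $A$ broadcasts $\alpha$ and $B\setminus A$ broadcasts arbitrarily. This set is nonempty, and

$$\xi'\in\xi\cdot\alpha\quad\Longrightarrow\quad\xi'\cdot\alpha'\subseteq\xi\cdot(\alpha\alpha').\tag{8}$$

Call $\xi$ *recurrent* if, for every $\alpha$ and every $\xi'\in\xi\cdot\alpha$, some word $\alpha'$ gives equality in (8).

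**Step 2: the recurrent states form a closed family.** Suppose that no state is recurrent, and let $n=|Z_R|$. Starting from any $\xi_0$, we can choose $\alpha_j$ and $\xi_j\in\xi_{j-1}\cdot\alpha_j$ so that $\xi_j\cdot\alpha'\subsetneq\xi_{j-1}\cdot(\alpha_j\alpha')$ for every $\alpha'$. The sets

$$\xi_j\cdot(\alpha_{j+1}\cdots\alpha_n),\qquad j=0,\dots,n,$$

then form a strictly decreasing chain of $n+1$ nonempty subsets of $Z_R$. This is impossible, so a recurrent state exists.

Next let $\xi$ be recurrent, $\xi'\in\xi\cdot\alpha$ and $\xi''\in\xi'\cdot\alpha'$. Choose $\alpha''$ with $\xi''\cdot\alpha''=\xi\cdot(\alpha\alpha'\alpha'')$. By (8), the set $\xi'\cdot(\alpha'\alpha'')$ lies between these two equal sets. Hence $\xi'$ is recurrent.

The sets $\mathcal Q(k)$ of recurrent states therefore form a closed family on $R$. We define $\mathcal K_B(k)=\mathcal Q(k)\times Z_{B\setminus A}$, which is a closed family on $S_B$.

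**Step 3: the attack.** Let $\zeta\in\mathcal K_B(k)$. At time $k$, start the required shadow of $S_B$ from $\zeta$. Also start a shadow of each $S_C$ from $\zeta_{S_C}$. Together, the latter form a shadow of $R$. This shadow hears the actual nodes of $B\setminus A$, whereas the shadow of $S_B$ has its own copy of them.

The shadow of $S_C$ always stays in $\mathcal K_C$. Using the induction hypothesis, attack the children one after another, so that each $S_C$ comes to agree with its shadow. Later attacks do not corrupt $S_C$, so this agreement persists. At the resulting time $k'$,

$$z_R(k')\in\zeta_R\cdot\alpha,$$

where $\alpha$ is the word actually broadcast by $A$ during $[k,k')$. Since $\zeta_R$ is recurrent, there is a word $\alpha'$ with

$$z_R(k')\cdot\alpha'=\zeta_R\cdot(\alpha\alpha').\tag{9}$$

Let $l=k'+|\alpha'|$. Corrupt $B$ during $[k',l]$, and make $A$ broadcast $\alpha'$ during $[k',l)$. The state $\zeta(l)$ of the shadow of $S_B$ is determined by $\zeta$ and $\alpha\alpha'$ alone, and its restriction to $R$ lies in $\zeta_R\cdot(\alpha\alpha')$.

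By (9), the broadcasts of $B\setminus A$ can be chosen so that $z_R(l)=\zeta_R(l)$. At time $l$, overwrite $B\setminus A$ with $\zeta_{B\setminus A}(l)$. Now $S_B$ agrees with its shadow. Waiting $w$ steps completes the claim.

At the root, $S_B$ is the whole graph, so a shadow is a fault-free trajectory that does not depend on the execution. Fix one that lies in $\mathcal K_B$, wait until it is defined, and apply the claim. Any $w$ consecutive steps meet at most one stage. ∎

**Theorem 3.** *Under Assumptions 1–3, for every $w$ and $\tau$, no finite-memory algorithm (1) tolerates $f>t_\tau$ faults.*

*Proof.* Choose $s$ and $X$ attaining (3). Let $U=U_s(X)$ and $V'=V\setminus(U\cup X)$. Consider two executions whose initial states differ only at $s$. From time $\tau$ on, overwrite $X$ with the same fixed values in both.

The set $V'$ is disjoint from $I_s$ and has no neighbor in $U$, so its memories always agree in the two executions. The set $U$ hears only constants from outside, so it forms a system of the form (1).

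Since $\mathrm{tw}(G[U])<f-|X|$, Lemma 4 steers $U$ onto the same trajectory in both executions, using $f-|X|$ further faults per window. Nothing is needed if $U$ is empty. At a time when both attacks are over, all the memories $\tilde z_i$ agree. Stop corrupting $X$ after that time.

Both schedules are admissible and finite, and all later outputs coincide. The two averages differ, so (2) fails in at least one execution. ∎

Theorems 1 and 3 give the main conclusion:

$$\boxed{\ \lfloor t_\tau/4\rfloor\le f^*\le t_\tau\quad\text{whenever }w\ge2N\text{ or }\tau=1.\ }$$

Average consensus in expectation, the relaxed goal in [1], meets the same obstruction.

**Corollary 1.** *Let $f>t_\tau$. Consider finite memories with randomized update rules that do not depend on $k$ and use fresh independent randomness at each node. For some initial states, an attacker who sees all past random choices can violate $\mathbb E[\lim_kx_i(k)]=\frac1N\sum_sx_s(0)$ by an admissible attack that ends almost surely.*

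*Proof.* Use the two executions above, with common randomness before time $\tau$ and on $V'$. From time $\tau$, use independent randomness in the two copies of $U$.

For each local input, fix an outcome of positive probability. This defines a deterministic time-invariant system on $U$. By Lemma 4, every pair of its states can be merged by two attacks of equal length that end with $w$ steps without faults in $U$. The two random systems follow the chosen outcomes throughout these attacks with positive probability.

There are finitely many pairs of states, so repeated attempts succeed almost surely. Each attacker can carry out its part by simulating the other copy of $U$. After success, overwrite $X$ once more, stop, and use common randomness. The output sequences then eventually coincide, although the averages differ. ∎

**Remark 3.** Theorem 3 places no bound on the size of the finite memory or on the computation per step. It covers every deterministic algorithm whose real variables are stored in a fixed number of finite-precision registers.

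Table 1 compares the guarantees. The earlier algorithms also work under attacks that never end, which (2) does not require.

**Table 1.** Comparison with representative algorithms.

| Method | Misbehaving nodes | Consensus value | Faults must pause or end |
|---|---|---|---|
| D-DCC [1] | Fixed, nonadjacent | Exact average of retained nodes | No |
| Algorithm in [6] | Fixed, possibly adjacent | Exact average of retained nodes | No |
| Mobile MSR [10] | Mobile | Within the initial range | No |
| HDR, CDR | Mobile | Exact average of all nodes | Yes |

## 5. SHARPNESS AND EXAMPLES

For comparison, we first consider unbounded memory. This case is a direct translation of graph searching, in the spirit of [11, 12].

**Proposition 1.** *Let $\tau\ge\operatorname{diam}G$ and $w\ge2N$. If infinite sets $Z_i$ are allowed, the largest tolerable $f$ is $\lfloor\mathrm{pw}(G)/2\rfloor$.*

*Proof.* Suppose $\mathrm{pw}(G)\ge2f$, and run HDR with $J(k)=[0,k)$. All the sets $Y_e$ in the proof of Theorem 1 are now known at the start of the backward walk. The walk follows the components given by Fact 2 until time $\tau$.

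Conversely, let $B_1,\dots,B_n$ be a path decomposition with bags of size at most $2f$. Color the nodes red or blue, in order of first appearance, so that each bag has at most $f$ nodes of either color. From time $\tau$, occupy $B_1,B_1\cap B_2,B_2,\dots,B_n$ for $w$ steps each.

Take two executions with different averages. In the first, overwrite the occupied red nodes with their memories in the second. In the second, do the reverse for the occupied blue nodes. Both schedules are admissible.

Only nodes of $B_j\cap B_{j+1}$ join $B_1\cup\dots\cup B_j$ to the rest of the graph. By induction, the memories $\tilde z_i$ agree on this union from the stage $B_j$ on. Finally they agree everywhere, so (2) fails. ∎

**Proposition 2.** *Let $\tau\ge\operatorname{diam}G$ and $w\ge2N$. Then $\lfloor\mathrm{tw}(G)/2\rfloor\le f^*\le\mathrm{tw}(G)$. The lower bound is attained whenever $\mathrm{tw}(G)=\mathrm{pw}(G)$. There are also graphs of arbitrarily large treewidth with $f^*\ge\mathrm{tw}(G)-1$.*

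*Proof.* The first two statements follow from Theorems 1(c) and 3 and Proposition 1.

For the last, take a tree $\mathcal T$ with $\mathrm{pw}(\mathcal T)\ge f$, such as a large complete binary tree. Form $G$ by replacing each vertex with a clique of $f+1$ numbered nodes, and joining equally numbered nodes of adjacent cliques. Passing from one clique to the next, one node at a time, gives bags of size $f+2$. Thus $f\le\mathrm{tw}(G)\le f+1$.

We show that HDR tolerates $f$ faults. Project the true faults of each block $\Lambda_e$ onto $\mathcal T$. Fact 2 gives subtrees $C_e$ that avoid these projections and satisfy $C_e\cap C_{e+1}\ne\emptyset$.

Let $\beta_e$ be the union of the cliques over $C_e$, minus the nodes hypothetically corrupted in $\Lambda_e$. At most $f$ nodes are removed, so one of the $f+1$ copies of $C_e$ is intact and $\beta_e$ is connected. At most $f$ nodes are hypothetically corrupted in two consecutive blocks, so a clique over $C_e\cap C_{e+1}$ meets $\beta_e\cap\beta_{e+1}$. The backward walk of Theorem 1 can follow the sets $\beta_e$ until time $\tau$. ∎

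**Example 1 (bottleneck).** Join two cliques of size $n$ by one edge. The connectivity is one. Yet with $\tau=w=1$, HDR recovers the exact average after $\lfloor(n-1)/4\rfloor$ arbitrary corruptions per step.

**Example 2 (grid).** The $m\times m$ grid, $m\ge2$, has connectivity two and $\mathrm{tw}=\mathrm{pw}=m$. For $w\ge2N$ and $\tau\ge2m-2$, we get $f^*=\lfloor m/2\rfloor$. A shorter fault-free start also helps. If $m\ge4f$ and $\tau=8f$, every $I_s$ contains a $4f\times4f$ grid. Hence $f$ faults are tolerated for $w\ge2N$, even if the faults begin long before any node could know the average.

**Example 3 (tree).** Every tree has $f^*\le1$, for all $\tau$ and $w$. In the regime of Proposition 1, large complete binary trees tolerate arbitrarily many faults with unbounded memory. The finite-memory hypothesis of Theorem 3 is therefore essential.

## 6. CONCLUSION

We have studied exact compensation when the records of every node can be corrupted. For known networks with reliable links, and for $w\ge2N$ or $\tau=1$, the rooted treewidth determines the tolerance of finite-memory algorithms within a factor of four, up to rounding. For slower faults, polynomial memory achieves a constant fraction of this tolerance.

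Three questions remain. First, we have no exact formula for $f^*$ on general graphs. Second, our algorithms for $\tau>1$ require slowly moving faults to reach the order of $t_\tau$, and the case of fast faults is open. Third, link failures and unknown topologies are not covered.
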